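# Two Reference Samples Suffice: Truthful Data Marketplaces for Arbitrary Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broker buys data from contributors who pay for each sample, can fabricate data, and judge payments by the worst case over a statistical model. For normal mean estimation, Chen, Clinton and Kandasamy showed that one sample from a second contributor keeps the cheapest contributor honest. They suggested that in general this number may grow with the model's degrees of freedom. We prove that it does not. For *every* model containing two distinct distributions that are not mutually singular, two reference samples make honest collection of any number of points an exact Nash equilibrium. The resulting market is budget balanced and individually rational. For compact models whose members overlap, one sample suffices if and only if the model is not convex.

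We then require that *every* best response preserve the likelihood function of the $n$ collected points. For analytic models we prove a dichotomy. Two samples still suffice if the densities span an infinite-dimensional space. Otherwise $\Theta(n^{1/e})$ are necessary and sufficient, where $e$ is the algebraic dimension of the model. Thus Hölder classes of densities need two reference samples, whereas a single unknown mixture weight needs at least $n$.

## 1 INTRODUCTION

A data marketplace has no ground truth, so it can check one contributor's data only against another's. These *reference samples* must be bought from someone other than the cheapest contributor. Their number therefore determines how much welfare is lost to the threat of fabrication.

Chen, Clinton and Kandasamy [1] solved this problem for the mean of a univariate normal distribution. One reference sample is enough, and the loss is $c_2-c_1$, the gap between the two lowest per-sample costs. Their proof uses the fact that the sample mean is minimax with constant risk, and few learning problems have such an estimator. For other tasks, they expected two contributors to remain sufficient, but with a reference set that may scale with the number of degrees of freedom [1, §4]. If so, verification would be expensive in high dimension and out of reach for nonparametric models. We settle both parts of this question.

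### 1.1 Summary of Contributions

**Problem Formalism.** In §2 we take the marketplace of [1], with its worst-case utilities and four market constraints. We allow an arbitrary model $\mathcal P$ and arbitrary learning tasks. The benchmark $\mathrm{OPT}$ is the best welfare with obedient contributors.

**Impossibility Results.** In §3 we show that one reference sample never suffices for a convex, totally bounded model. Even Bernoulli data force a loss of $2(c_2-c_1)$.

**Mechanism Design.** In §4 we attain welfare $\mathrm{OPT}-2(c_2-c_1)$ for any model containing two distinct overlapping distributions (Theorem 2). Payments are bounded, and their expectations under honest play do not depend on the true distribution. Theorem 3 shows that, for compact models with overlapping members, convexity is the only obstacle to using one sample.

**Faithful Submissions.** A contributor might be indifferent between honesty and a harmful lie. In §5 we call a payment rule *faithful* if every best response collects the requested amount and preserves the likelihood function. Theorem 4 determines the number of reference samples this takes, up to constants, for every analytic model.

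The table shows how many reference samples are needed to verify $n$ points.

| Model | Honesty is a best response | Faithful |
|---|---|---|
| Bernoulli or categorical | $2$ | $2$ |
| $\mathcal N(\mu,I)$ in any dimension | $1$ | $\le 2$ |
| Gaussian mixtures with unknown means | $\le2$ | $\le2$ |
| Hölder ball around the uniform density | $2$ | $2$ |
| Unknown weights of $d+1$ known Gaussians | $2$ | $\Theta(n^{1/d})$ |

### 1.2 Related Work

**Incentivizing Data Collection.** Cai et al. [2] induce costly effort by comparing workers' reports. With worst-case utilities and unrestricted fabrication, exact equilibria are known for normal mean estimation [1, 3]. The closest general result is due to Clinton et al. [4]. It is exact when there is a common prior, but gives only an approximate equilibrium without one. Our equilibrium is exact, needs no prior on the part of the agents, and uses at most two reference samples.

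**Peer Prediction and Elicitation.** We use proper scores as in [5], and linear independence of distributions as in [6]. Faithfulness is the prior-free analogue of the *sensitivity* of Chen, Shen and Zheng [7], who give a sufficient rank condition for finite parameter sets. Frongillo et al. [8] found that a second sample helps in eliciting Dirichlet beliefs. Other work on the value of extra observations includes [9, 10] and a two-observation contract of Ramdas [11]. These results concern reporting information the agent already holds. Our contributor also chooses a hidden, costly sample size, and evaluates her whole strategy in the worst case.

**Screening Experts.** Olszewski and Sandroni [12] showed by a minimax argument that an uninformed expert accepts any contract an informed one accepts. Babaioff et al. [13] relate successful screening to non-convexity. Theorem 1(b) adapts the argument of [12]. Our converse must do more than screen, since it has to induce exactly $n$ samples and an honest report.

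## 2 PROBLEM SET UP

### 2.1 Description of the Marketplace

Data are i.i.d. from an unknown member $P$ of a public set $\mathcal P$ of distributions on a measurable space $\mathcal Z$. There are at least two contributors, with known per-sample costs $0<c_1\le c_2\le\cdots$, and a finite set $\mathcal B$ of non-strategic buyers.

*Notation.* We write $P^n$ for a product measure and $Pf=\int f\,dP$. A measure in place of an argument denotes integration, so $h(P,Q)=\iint h\,dP\,dQ$. Two distributions *overlap* if they are not mutually singular. Compactness and total boundedness refer to total variation.

**Interaction Protocol.**

1. The broker publishes deterministic quotas $N_i$ with sum $N$, and allocation sizes $m_j\le N$. She also publishes payments $\pi_i$ and prices $p_j$, which are bounded measurable functions of the submissions.
2. Contributor $i$ chooses a possibly random number $K_i\ge0$, then draws $K_i$ samples at cost $c_iK_i$.
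3. She submits $X_i'\in\mathcal Z^{N_i}$, any randomized function of her samples. Lists of the wrong length are padded or truncated.
4. Buyer $j$ receives $m_j$ randomly chosen submitted points, and transfers are made.

**Contributors.** Contributor $i$ has utility $\inf_{P\in\mathcal P}\mathbb E_P[\pi_i-c_iK_i]$. She is *honest* if she draws $N_i$ samples and submits them unchanged.

**Buyers.** Let $v_j(m)\in[0,1]$ be the worst-case expected value of $m$ clean samples for buyer $j$'s learning task. We assume only that $v_j$ is nondecreasing and $v_j(0)=0$. Under honest play her utility is $v_j(m_j)-\sup_P\mathbb E_P[p_j]$.

### 2.2 The Mechanism Design Problem

**Market Constraints.** We impose the four requirements of [1].

1. *Budget balance (BB):* $\sum_i\pi_i=\sum_jp_j$ for all submissions.
2. *Individual rationality for contributors (IRC):* their utilities under honest play are nonnegative.
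3. *Incentive compatibility for contributors (ICC):* honest play is a Nash equilibrium.
4. *Individual rationality for buyers (IRB):* their utilities under honest play are nonnegative.

**Efficiency.** Welfare under honest play and its benchmark are
$$W=\sum_jv_j(m_j)-\sum_ic_iN_i,\qquad \mathrm{OPT}=\max_N\Big(\sum_jv_j(N)-c_1N\Big).$$
Let $N^*$ attain the maximum.

**Verification Rules.** An *$(n,m)$-rule* is a bounded measurable function $\tau:\mathcal Z^n\times\mathcal Z^m\to\mathbb R$, with $n\ge1$. A contributor with unit cost draws a sample $X$ of size $K$, submits $X'$, and obtains
$$U=\inf_{P\in\mathcal P}\mathbb E_P[\tau(X',Y)-K],$$
where $Y\sim P^m$ is an independent reference set. The rule is *truthful* if honesty maximizes $U$. A rule may always ignore extra reference samples.

Adding a constant does not affect incentives, so we normalize $\inf_P\tau(P^n,P^m)=0$. The *rent* of the rule is $R=\sup_P\tau(P^n,P^m)$. Rent matters because contributors count on the lowest expected transfer while buyers fear the highest. The surplus must cover the difference.

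## 3 IMPOSSIBILITY RESULTS

**Theorem 1.**

*(a) For any model, no $(n,0)$-rule is truthful. Every ICC mechanism has $W\le\max\{0,\mathrm{OPT}-(c_2-c_1)\}$.*

*(b) If $\mathcal P$ is convex and totally bounded, no $(n,1)$-rule is truthful. Every ICC mechanism has $W\le\max\{0,\mathrm{OPT}-2(c_2-c_1)\}$.*

Part (a) is the argument of [1]. Part (b) holds because, with one reference sample, the expected payment for a fixed report is affine in $P$. The proof is in Appendix C.

## 4 METHODS AND ANALYSIS

The following mechanism turns a pair of rules into a market. It shares the surplus as in [1].

> **Algorithm 1.**
> **Input:** a total $N$, a reference size $m$, an $(N-m,m)$-rule $\tau_1$, an $(m,N-m)$-rule $\tau_2$, sizes $m_j$, and base prices $\tilde p_j$.
>
> 1. Request $N_1=N-m$ and $N_2=m$ points. All other contributors have zero quota and zero payment.
> 2. Set $S=\sum_j\tilde p_j-c_1N_1-c_2N_2$, $\;T_1=c_1\tau_1(X_1',X_2')$ and $T_2=c_2\tau_2(X_2',X_1')$.
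> 3. Pay contributor $i\in\{1,2\}$ the amount $c_iN_i+SN_i/N+T_i$.
> 4. Give buyer $j$ her $m_j$ points and charge $\tilde p_j+(T_1+T_2)/|\mathcal B|$.

**Design Choices.** To build a rule, we select finitely many *anchors* $P_1,\dots,P_r\in\mathcal P$; two are enough in this section. We construct scores $s_a:\mathcal Z^n\to\mathbb R$ that would make honesty optimal if the truth were a uniformly random anchor $P_a$, with $a$ revealed to the broker. Let $f_a$ be bounded functions with $P_bf_a=\mathbf 1\{a=b\}$, and put
$$M_{a,k}(x_1,\dots,x_k)=\int s_a(x_1,\dots,x_k,w)\,P_a^{n-k}(dw).$$
Given reference samples $y$ and $y'$, the rule is
$$\tau(x;y,y')=\sum_{a=1}^rf_a(y)\sum_{k=1}^n\Big[M_{a,k}(x_{<k},x_k)-M_{a,k}(x_{<k},y')\Big].\tag{1}$$
The first reference sample selects the correct anchor in expectation. The second is substituted for each submitted point in turn.

**Theorem 2 (Two samples suffice).** *Suppose $\mathcal P$ contains two distinct overlapping distributions. For every $n$ there is a truthful $(n,2)$-rule with zero rent, under which every best response draws exactly $n$ samples.*

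*If $N^*\ge4$ and $\mathrm{OPT}\ge2(c_2-c_1)$, then Algorithm 1 with such rules satisfies BB, IRC, ICC and IRB, and*
$$W=\mathrm{OPT}-2(c_2-c_1).$$

We say that a compact model has *identifiable mixtures* if distinct probability measures $\mu$ on $\mathcal P$ give distinct mixtures $\int P\,\mu(dP)$.

**Theorem 3 (When one sample suffices).** *Suppose $\mathcal P$ has at least two members and any two overlap. For every $n$, a truthful $(n,1)$-rule exists in each of the following cases.*

*(a) $\mathcal P$ is compact and not convex.*

*(b) $\mathcal P$ is compact with identifiable mixtures. The rent can then be made arbitrarily small.*

*(c) $\mathcal P$ is any set of translates of a distribution on $\mathbb R^D$. The rent can then be zero.*

*Let $N^*\ge3$, and let $R$ be the rent of such a rule for $n=N^*-1$. If $\mathrm{OPT}-(c_2-c_1)\ge c_1R$, then Algorithm 1 satisfies all four constraints with $W=\mathrm{OPT}-(c_2-c_1)$.*

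The proofs are in Appendices A and B.

**Discussion.**

*1) Optimality.* By Theorem 1, the welfare in Theorem 3 is optimal, and the welfare in Theorem 2 is optimal for convex, totally bounded models. For dominated models and $n\ge2$, the overlap hypothesis of Theorem 2 is necessary. A dominated, pairwise singular model is countable, so one sample identifies $P$ and the contributor can simulate the rest for free.

*2) Envy-free profit.* With zero rent, buyer $j$'s expected price is $\tilde p_j$ under every $P$. The envy-free pricing schemes of [1, §5] therefore extend to all models in Theorem 2. The profit falls by $2(c_2-c_1)$, provided $N\ge4$ and the profit covers this amount.

### 4.1 Proof Sketch of ICC in Theorem 2

**Step 1.** We score the posterior over anchors by a proper loss whose Bayes risk is close to the geometric mean of the posterior. The expectation of that geometric mean decays exactly geometrically in the sample size. After scaling, $n$ is the unique optimal sample size (Lemma 6).

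**Step 2.** At the anchor $P_a$, the expectation of (1) over the reference samples telescopes to $s_a(x)$, for any report $x$. So no deviation beats honesty on average over the anchors.

**Step 3.** For an honest contributor, $x_k$ and $y'$ are exchangeable. Every bracket in (1) then has mean zero under *every* distribution (Lemma 8). Her worst case equals her average over the anchors, while a deviator's worst case is at most the deviator's average (Lemma 7).

## 5 FAITHFUL SUBMISSIONS

Suppose the model has densities $q_\theta$, and let $L_\theta(x)=\prod_kq_\theta(x_k)$. Write $x\sim x'$ if the two likelihood functions are proportional in $\theta$. A truthful rule is *faithful* if every best response has $K=n$ and $X'\sim X$ almost surely. The submitted and collected data then have the same minimal sufficient statistic, and give the same posterior under every prior. Let $m^*(n)$ be the least $m$ that admits a faithful $(n,m)$-rule.

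Call the model *analytic* if $\mathcal Z\subseteq\mathbb R^D$ and $\Theta\subseteq\mathbb R^d$ are connected and open, the Lebesgue densities $q_\theta(z)$ are positive and jointly real-analytic, and they are not all equal. Define
$$H(m)=\dim\operatorname{span}\{P_\theta^m:\theta\in\Theta\}.$$

When $H(1)<\infty$, the model is an infinite subset of a finite-dimensional projective space, and $H$ is the Hilbert function of its Zariski closure. Let $e\ge1$ be the dimension of that closure. For large $m$, $H(m)$ is a polynomial of degree $e$ [14, Theorem I.7.5].

**Theorem 4.** *Let $\mathcal P$ be analytic and $n,m\ge1$.*

*(a) If $H(m-1)\ge2nD+2$, there is a faithful $(n,m)$-rule with zero rent.*

*(b) If $H(m)\le n$, there is no faithful $(n,m)$-rule, whatever its rent.*

*Hence $m^*(n)\le2$ for all $n$ if $H(1)=\infty$, and $m^*(n)=\Theta(n^{1/e})$ otherwise.*

The proof is in Appendix D. Part (a) also holds when $\mathcal Z$ is a countable disjoint union of open subsets of $\mathbb R^D$, which covers labelled data. The case $D=0$ shows that two samples suffice for discrete data with positive probabilities analytic in $\theta$.

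**Fewer Parameters Can Be Harder.** For the weights of $d+1$ known, distinct Gaussians, $H(m)=\binom{m+d}{d}$, so $m^*(n)=\Theta(n^{1/d})$. In particular, the model $\theta\,\mathcal N(0,1)+(1-\theta)\,\mathcal N(1,1)$ has
$$n\le m^*(n)\le2n+2.$$
In a faithful market for this one-parameter model, nobody can supply more than half of the data. If the two means are also unknown, then $H(1)=\infty$ and two reference samples suffice.

**Nonparametric Models.** In rich models, two samples elicit the raw data.

**Corollary 5.** *Let $\mathcal P$ be a set of densities on $(0,1)^D$. Suppose it contains the density proportional to $e^g$ for every polynomial $g$ of degree at most $n$ with sufficiently small coefficients. Then there is a truthful $(n,2)$-rule with zero rent under which every best response draws $n$ points and submits exactly those points, up to order.*

## 6 CONCLUSION AND DISCUSSION

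Two contributors suffice in general, as [1] expected, but the reference set need not grow with the degrees of freedom. For an honest equilibrium it has size one or two, and for compact overlapping models convexity decides which. For faithful submissions in analytic models, its size is governed by the Hilbert function.

As in [1], costs are known, realized transfers may be negative, and dishonest equilibria are not excluded. The incentives rely on contributors taking the worst case over all of $\mathcal P$, including the anchors. Our welfare bounds concern deterministic quotas, and we have not optimized the range of the payments.

Sample sizes are also chosen before any data are seen. Appendix E shows that two samples still make honesty a best response under adaptive stopping, when the model contains two distinct distributions with a bounded log-likelihood ratio.

## A PROOF OF THEOREM 2

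Fix distinct anchors $P_1,\dots,P_r\in\mathcal P$ with $r\ge2$. Let $\nu=\sum_aP_a$, and choose densities $q_a=dP_a/d\nu$ with $\sum_aq_a=1$ everywhere. Assume that
$$\rho:=\int\prod_aq_a^{1/r}\,d\nu>0.$$
For $r=2$ this says that the anchors overlap. Since they are distinct, the AM–GM inequality gives $\rho<1$.

For a list $x$ of any length, let $L_a(x)=\prod_kq_a(x_k)$ and $\lambda_a(x)=L_a(x)/\sum_bL_b(x)$. Take $\lambda(x)$ uniform if the denominator vanishes. In Lemma 6, the index $I$ is uniform on $\{1,\dots,r\}$ and data come from $P_I$. Thus $\lambda(X)$ is the posterior of $I$.

**Lemma 6.** *There are bounded scores $s_a:\mathcal Z^n\to\mathbb R$ with $P_a^ns_a=0$ such that every strategy satisfies*
$$\mathbb E[s_I(X')-K]\le-n.\tag{2}$$
*Equality holds if and only if $K=n$ and $\lambda(X')=\lambda(X)$ almost surely.*

*Proof.* On the simplex put $G_\varepsilon(\lambda)=\prod_a(\lambda_a+\varepsilon)^{1/r}$. For $\varepsilon>0$ define the bounded losses
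$$\ell_a(\lambda)=\frac{G_\varepsilon(\lambda)}r\sum_b\frac{\mathbf 1\{a=b\}+\varepsilon}{\lambda_b+\varepsilon}.$$
For $u$ in the simplex, AM–GM gives
$$\sum_au_a\ell_a(\lambda)=G_\varepsilon(\lambda)\cdot\frac1r\sum_b\frac{u_b+\varepsilon}{\lambda_b+\varepsilon}\ \ge\ G_\varepsilon(u).\tag{3}$$
Equality requires all the ratios to agree, which means $u=\lambda$.

Let $B_\varepsilon(k)=\mathbb E\,G_\varepsilon(\lambda(X_1,\dots,X_k))$. The sample has density $\frac1r\sum_bL_b$, so
$$B_0(k)=\frac1r\int\prod_aL_a^{1/r}\,d\nu^k=\frac{\rho^k}r.$$

Set $A=r/(\rho^n\log(1/\rho))$. The function $t\mapsto t+A\rho^t/r$ is strictly convex with its minimum at $t=n$. At every other integer it therefore exceeds its minimum by at least some fixed $\gamma>0$. Choose $\varepsilon>0$ with $A\|G_\varepsilon-G_0\|_\infty<\gamma/2$. Then $k+AB_\varepsilon(k)$ is uniquely minimized at $k=n$.

Define $s_a(x)=-A\ell_a(\lambda(x))+A\,P_a^n(\ell_a\circ\lambda)$. The added constants average to $AB_\varepsilon(n)$. Given $(K,X)$, the report $X'$ is independent of $I$. Applying (3) with $u=\lambda(X)$ gives
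$$\mathbb E[s_I(X')-K]\le AB_\varepsilon(n)-\mathbb E[AB_\varepsilon(K)+K]\le-n.$$
The equality conditions of these two steps are the ones claimed. ∎

For fixed $n$ and $r$, the bound on the scores can be taken uniform as $\rho$ ranges over a compact subset of $(0,1)$.

**Lemma 7.** *Suppose an $(n,m)$-rule satisfies*

*(i) $\tau(x,P_a^m)=s_a(x)$ for all $x$ and $a$, and*

*(ii) $\tau(P^n,P^m)\ge0$ for all $P\in\mathcal P$.*

*Then it is truthful. Every best response has $K=n$ and $\lambda(X')=\lambda(X)$ almost surely under each anchor.*

*Proof.* The honest expected payment is nonnegative by (ii), and zero at the anchors by (i). So honesty gives $U=-n$. For any strategy, the infimum over $\mathcal P$ is at most the average over the anchors. By (i) and (2),
$$U\le\mathbb E[s_I(X')-K]\le-n.$$
A best response must therefore attain equality in (2). ∎

**Lemma 8.** *If $P_1^{m-1},\dots,P_r^{m-1}$ are linearly independent, there is an $(n,m)$-rule that satisfies (i) and has $\tau(P^n,P^m)=0$ for every distribution $P$ on $\mathcal Z$.*

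*Proof.* By linear independence, the map $f\mapsto(P_b^{m-1}f)_b$ sends the bounded measurable functions onto $\mathbb R^r$. Choose $f_a$ with $P_b^{m-1}f_a=\mathbf 1\{a=b\}$. Define $\tau$ by (1), with $y\in\mathcal Z^{m-1}$ and $y'\in\mathcal Z$.

Fix $x$ and integrate $(y,y')$ against $P_b^m$. Only the term $a=b$ survives, and $M_{b,k}(x_{<k},P_b)=M_{b,k-1}(x_{<k})$. The sum telescopes to $M_{b,n}(x)-M_{b,0}=s_b(x)$, which is (i).

Now let all coordinates be i.i.d. from any $P$. Then $(y,x_{<k},x_k)$ and $(y,x_{<k},y')$ have the same law, so every term of (1) has mean zero. ∎

*Proof of Theorem 2.* Two distinct probability measures are linearly independent. Lemmas 6–8 with $r=m=2$ therefore give the required rule for every $n$.

Run Algorithm 1 with $N=m_j=N^*$, $m=2$ and $\tilde p_j=v_j(N^*)$. Since $N^*\ge4$, both contributors have two reference samples available.

**(BB):** Payments and prices both sum to $\sum_j\tilde p_j+T_1+T_2$.

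**(ICC):** When the other active contributor is honest, contributor $i\in\{1,2\}$ has utility equal to a constant plus $c_iU$. Honesty maximizes this. The remaining contributors cannot affect their payments.

**(IRC):** Contributor $i$ has utility $SN_i/N$, and $S=\mathrm{OPT}-2(c_2-c_1)\ge0$.

**(IRB):** Buyer $j$'s expected price is $v_j(N^*)$ under every $P$.

**Efficiency:** $W=\sum_jv_j(N^*)-c_1(N^*-2)-2c_2=\mathrm{OPT}-2(c_2-c_1)$. ∎

## B PROOF OF THEOREM 3

A quadratic function that touches the model at two points can replace the second reference sample.

**Lemma 9.** *Let $P_1,P_2\in\mathcal P$ overlap. Suppose a bounded, symmetric, measurable $h:\mathcal Z^2\to\mathbb R$ satisfies*
$$h(P,P)\ge0\ \text{ on }\mathcal P,\qquad h(P_1,P_1)=h(P_2,P_2)=0,\qquad h(P_1,P_2)=-1.\tag{4}$$
*Then there is a truthful $(n,1)$-rule with rent at most $2n\max_a\|s_a\|_\infty\sup_Ph(P,P)$.*

*Proof.* Use the scores of Lemma 6 with $r=2$. For $a\in\{1,2\}$, let $b$ denote the other index. Put $f_a(y)=-h(P_b,y)$, so that $P_af_a=1$ and $P_bf_a=0$.

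For a bounded function $\Delta$ with $P_a\Delta=0$, define
$$g_{a,\Delta}(z,y)=f_a(y)\Delta(z)-f_a(z)\Delta(y)+\frac{P_b\Delta}2\Big[f_a(z)f_b(y)-f_b(z)f_a(y)-h(z,y)\Big].$$
Direct integration gives
$$g_{a,\Delta}(z,P_a)=\Delta(z),\qquad g_{a,\Delta}(z,P_b)=0,\qquad g_{a,\Delta}(P,P)=-\tfrac12(P_b\Delta)\,h(P,P).\tag{5}$$

Let $\Delta_{a,k}(z)=M_{a,k}(x_{<k},z)-M_{a,k-1}(x_{<k})$. This function depends on $x_{<k}$ and satisfies $P_a\Delta_{a,k}=0$. Set
$$\tau(x,y)=\sum_{a=1}^2\sum_{k=1}^ng_{a,\Delta_{a,k}}(x_k,y).$$
The first two identities in (5), with telescoping, give condition (i) of Lemma 7.

We claim that $P_b\Delta_{a,k}\le0$. Put $t=(\lambda_b+\varepsilon)/(\lambda_a+\varepsilon)$, so that $t\ge\varepsilon/(1+\varepsilon)$. Then
$$\ell_a=\tfrac12\big[(1+\varepsilon)\sqrt t+\varepsilon/\sqrt t\big],$$
which is nondecreasing on this range of $t$. So $s_a$ is nondecreasing in $\lambda_a$.

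Since $q_b=1-q_a$, the posterior $\lambda_a$ is nondecreasing in $q_a(x_k)$ when the other coordinates are fixed. This remains true under our convention for zero likelihoods. Hence $\Delta_{a,k}(z)=\chi(q_a(z))$ for a nondecreasing function $\chi$ on $[0,1]$, and
$$P_b\Delta_{a,k}=(P_b-P_a)\Delta_{a,k}=\int\big(\chi(q_a)-\chi(\tfrac12)\big)(1-2q_a)\,d\nu\le0.$$

Condition on $x_{<k}$ and apply the third identity in (5). This gives condition (ii). It also gives the rent bound, because $|\Delta_{a,k}|\le2\|s_a\|_\infty$. ∎

It remains to construct $h$. We need only $h(P_1,P_2)<0$, since $h$ can be rescaled.

**Case (a).** Pick $Q\in\operatorname{conv}\mathcal P\setminus\mathcal P$. Each $P\in\mathcal P$ differs from $Q$ on some event, and by compactness finitely many events suffice for all $P$. Let $\phi$ be the vector of their indicators.

The set $\{P\phi:P\in\mathcal P\}$ is compact. It is not convex, since it omits $Q\phi$. The Bunt–Motzkin theorem [15] states that a closed subset of Euclidean space is convex if every point has a unique nearest point in it. So some point $o$ has two distinct nearest points $P_1\phi$ and $P_2\phi$, at a common distance $\delta$. Put
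$$h(z,y)=\langle\phi(z)-o,\phi(y)-o\rangle-\delta^2.$$
Then $h(P,P)=\|P\phi-o\|^2-\delta^2\ge0$, with equality at $P_1$ and $P_2$. Also $h(P_1,P_2)=-\frac12\|P_1\phi-P_2\phi\|^2<0$.

**Case (b).** The functions $P\mapsto Pg$, for bounded $g$, are dense in $C(\mathcal P)$. Otherwise a nonzero signed measure would annihilate them. It would have total mass zero, and its normalized positive and negative parts would give the same mixture.

Fix a bounded $\phi$ with $\min_PP\phi=-1$ and $\max_PP\phi=1$. Let $\mathcal P_\pm=\{P:\pm P\phi\ge\frac12\}$. Given $\eta>0$, set $\delta=\eta/20$ and choose $g$ so that $F(P)=(P\phi)^2-Pg$ is uniformly within $\delta$ of $\eta(1-(P\phi)^2)$.

Let $w_\pm(t)$ be the minimum of $F(P)+tP\phi$ over $\mathcal P_\pm$. Then $w_+(2\delta)\ge0>w_-(2\delta)$, and the reverse holds at $-2\delta$. So for some $|t|\le2\delta$ the two minima have a common value $w$, attained at $P_1\in\mathcal P_+$ and $P_2\in\mathcal P_-$. This value satisfies $-3\delta\le w\le\delta$.

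Outside $\mathcal P_+\cup\mathcal P_-$, the function is at least $3\eta/4-2\delta>\delta$. Hence $w$ is its global minimum. Put $\tilde g=g-t\phi+w$ and
$$h(z,y)=\phi(z)\phi(y)-\tfrac12\big(\tilde g(z)+\tilde g(y)\big).$$
Then $h(P,P)=F(P)+tP\phi-w\in[0,2\eta]$, with value zero at $P_1$ and $P_2$. Moreover,
$$h(P_1,P_2)=-\tfrac12(P_1\phi-P_2\phi)^2\le-\tfrac12.$$

On the compact set $\mathcal P_+\times\mathcal P_-$, the affinity $\rho$ is continuous with values in $(0,1)$. The scores are therefore bounded uniformly in $\eta$, and the rent is $O(\eta)$.

**Case (c).** Let $P_\theta$ be the law of $\theta+\xi$, and let $\varphi$ be the characteristic function of $\xi$. Put $h(z,y)=\cos\langle\omega,z-y\rangle-|\varphi(\omega)|^2$. Then
$$h(P_\theta,P_{\theta'})=|\varphi(\omega)|^2\big(\cos\langle\omega,\theta-\theta'\rangle-1\big).$$
This vanishes whenever $\theta=\theta'$. For a fixed pair $\theta_1\ne\theta_2$, it is negative when $\omega$ is a small positive multiple of $\theta_1-\theta_2$. The rent is zero.

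**The market.** Run Algorithm 1 with $N=m_j=N^*$, $m=1$ and $\tilde p_j=v_j(N^*)-c_1R/|\mathcal B|$. Take $\tau_1$ from Lemma 9, and take $\tau_2$ to be the $(1,2)$-rule of Theorem 2.

BB and ICC follow as in Appendix A. IRC holds because $S=\mathrm{OPT}-(c_2-c_1)-c_1R\ge0$. IRB holds because expected prices never exceed $v_j(N^*)$. The welfare is $\mathrm{OPT}-(c_2-c_1)$. ∎

## C PROOF OF THEOREM 1

With no reference samples, a contributor can simulate $n$ points from a fixed $Q\in\mathcal P$ at no cost. She earns $\tau(Q^n)\ge\inf_P\tau(P^n)$ and saves $n$, so honesty is not optimal.

Now let $m=1$, with $\mathcal P$ convex and totally bounded. Put $T=\inf_P\tau(P^n,P)$, and take an $\eta$-net $Q_1,\dots,Q_J\in\mathcal P$. As $\mu$ ranges over distributions on $\mathcal Z^n$, the vectors $(\tau(\mu,Q_j))_j$ form a convex set.

Suppose this set misses $(T-\eta,\infty)^J$. Separation gives a probability vector $w$ such that $\bar Q=\sum_jw_jQ_j$ satisfies $\tau(\mu,\bar Q)\le T-\eta$ for all $\mu$. But $\bar Q\in\mathcal P$, so the choice $\mu=\bar Q^n$ contradicts the definition of $T$.

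Hence some $\mu$ satisfies $\inf_P\tau(\mu,P)\ge T-\eta-2\eta\|\tau\|_\infty$. For small $\eta$, fabricating from $\mu$ beats the honest utility $T-n$.

For the welfare bounds, let $\kappa=1$ in case (a) and $\kappa=2$ in case (b). If $N=0$ then $W=0$. Otherwise, ICC makes $\pi_i/c_i$ a truthful $(N_i,N-N_i)$-rule for every $i$ with $N_i\ge1$, so $N-N_i\ge\kappa$ for these $i$. It follows that $N-N_1\ge\kappa$, whether or not contributor 1 is active. The total cost is then at least $c_1N+\kappa(c_2-c_1)$, while the buyers' value is at most $\sum_jv_j(N)$. ∎

## D PROOF OF THEOREM 4

### D.1 The Upper Bound

We choose anchors whose likelihood ratios determine the whole likelihood function. The dimension count follows Sontag [16].

Fix $\theta_0$ and put
$$\Psi_\theta(x,x')=L_\theta(x)L_{\theta_0}(x')-L_\theta(x')L_{\theta_0}(x).$$
Then $x\sim x'$ if and only if $\Psi_\theta(x,x')=0$ for all $\theta$. So $\Omega=\{(x,x'):x\not\sim x'\}$ is open.

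We choose $\theta_1,\theta_2,\dots$ so that two properties hold after step $k$:

- $P_{\theta_0}^{m-1},\dots,P_{\theta_k}^{m-1}$ are linearly independent.
- The common zeros of $\Psi_{\theta_1},\dots,\Psi_{\theta_k}$ in $\Omega$ are covered by countably many connected analytic submanifolds of $\Omega$ of dimension $2nD-k$. Negative dimension means empty.

Both hold for $k=0$. Suppose they hold for some $k\le2nD$, and pick one point on each covering manifold. At each chosen point, $\theta\mapsto\Psi_\theta$ is a nonzero analytic function, so it vanishes on a null set.

The $\theta$ for which $P_\theta^{m-1}$ lies in the span of the earlier anchors also form a null set. Indeed $k+1<H(m-1)$, so some determinant of density values is a nonzero analytic function of $\theta$ that vanishes on this set. Choose $\theta_{k+1}$ outside all of these null sets.

On each covering manifold, $\Psi=\Psi_{\theta_{k+1}}$ is analytic and not identically zero. On a manifold of dimension zero it has no zeros. Otherwise every zero has finite order, so in a chart it lies in one of the hypersurfaces $\{\partial^\alpha\Psi=0,\ \nabla\partial^\alpha\Psi\ne0\}$. This completes the induction.

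After step $2nD+1$ we have anchors for which $\lambda(x)=\lambda(x')$ implies $x\sim x'$. Their densities are positive, so $\rho>0$ and all members of the model have the same null sets. Lemmas 6–8 now prove (a). Connectedness of $\mathcal Z$ was not used. ∎

*Proof of Corollary 5.* The stated exponential subfamily is analytic. It has $H(1)=\infty$, because the functions $e^{tz_1}$ are linearly independent. Choose anchors in it as above, with $m=2$, and apply Lemmas 6–8 to all of $\mathcal P$.

Every best response has $K=n$. For Lebesgue-almost every sample, it also preserves $\sum_kg(x_k)$ for all polynomials $g$ of degree at most $n$. To see that these sums determine the multiset, project two lists by a linear functional that is injective on their union, and apply Newton's identities. ∎

### D.2 A Dimension Lemma

The lower bound must apply to arbitrary measurable payments. A direct dimension count fails, since a measurable map can embed $\mathbb R^n$ in $\mathbb R$. The next lemma obtains the missing regularity from optimality. A vector is *lexicographically positive* if it is nonzero and its first nonzero entry is positive.

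**Lemma 10.** *Let $O\subseteq\mathbb R^n$ be nonempty and open, with $n\ge1$, and let $\Gamma\subseteq O$ have full measure. Let $u_1,\dots,u_L:O\to\mathbb R^J$ be smooth, and let $\alpha:\Gamma\to\mathbb R^J$ be bounded. Suppose that*
$$\big(\langle u_l(x),\alpha(x)-\alpha(x')\rangle\big)_{l=1}^L$$
*is lexicographically positive for all distinct $x,x'\in\Gamma$. Then $n\le J-1$.*

*Proof.* We induct on $L$, for all $n$ and $J$ at once. For $L=0$ the hypothesis cannot hold. If $u_1\equiv0$, discard it and use the induction hypothesis.

Otherwise, shrink $O$ and rescale $u_1$ so that $\|u_1\|=1$ and its derivative has constant rank $k\le J-1$. If $k=n$, we are done. If $k<n$, the constant rank theorem gives local coordinates $(t,w)\in\mathbb R^k\times\mathbb R^{n-k}$ in which $u_1=u(t)$ is an immersion into the unit sphere.

The function $\psi(t)=\sup_{x'\in\Gamma}\langle u(t),\alpha(x')\rangle$ is locally Lipschitz. By the theorems of Rademacher and Fubini, we can fix $t$ at which $\psi$ is differentiable and the slice $\Gamma_t$ has full measure.

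For $w\in\Gamma_t$, the smooth function $t'\mapsto\langle u(t'),\alpha(t,w)\rangle$ lies below $\psi$. By hypothesis it touches $\psi$ at $t$. Therefore
$$\langle u(t),\alpha(t,w)\rangle=\psi(t),\qquad\langle\partial_iu(t),\alpha(t,w)\rangle=\partial_i\psi(t)\quad(1\le i\le k).$$

The $k+1$ vectors $u(t),\partial_1u(t),\dots,\partial_ku(t)$ are linearly independent. Differences of $\alpha$ along the slice lie in their orthogonal complement, which has dimension $J-k-1$. Project $\alpha$ and $u_2,\dots,u_L$ onto this complement, and apply the induction hypothesis on the slice. It gives $n-k\le J-k-2$, and hence $n\le J-1$. ∎

### D.3 The Lower Bound

Suppose $\tau$ is a faithful $(n,m)$-rule and $J=H(m)$ is finite. Taking marginals gives $H(1)\le J$, so $H(n)$ is finite too. We show that $n\le J-1$.

**Step 1: the likelihood varies in $n$ independent directions.** Let $E$ be the complex span of the densities, which is finite-dimensional. Let $F$ be the complex span of the vector fields $\nabla_z\log q_\theta$. We claim that $F$ is infinite-dimensional. Suppose not, and consider
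$$V=\{g\in F:\nabla f=fg\text{ for some nonzero }f\in E\}.$$
This set is algebraic, because it is defined by a rank condition on the linear map $f\mapsto\nabla f-fg$.

The set $V$ is also bounded. Since $\mathcal Z$ is connected and all functions are analytic, $fg\ne0$ whenever $f\ne0$ and $g\ne0$. Fix norms on the finite-dimensional spaces involved. Compactness of unit spheres gives $\|fg\|\ge c\|f\|\|g\|$ with $c>0$, whereas $\|\nabla f\|\le C\|f\|$.

A bounded complex algebraic set is finite. Each $\nabla\log q_\theta$ lies in $V$ and determines $q_\theta$, so the model is finite. As $\Theta$ is connected, all densities are then equal, a contradiction.

We can therefore choose $\theta_0,\dots,\theta_n$ so that the fields $\nabla\log(q_{\theta_k}/q_{\theta_0})$, $1\le k\le n$, are linearly independent. There are then points $z_j$ and coordinate indices $i_j$ with
$$\det\big[\partial_{i_j}\log(q_{\theta_k}/q_{\theta_0})(z_j)\big]_{k,j=1}^n\ne0.$$
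So on some open box in $\mathcal Z^n$, the map $\Phi=(\log(L_{\theta_k}/L_{\theta_0}))_{k=1}^n$ has an invertible Jacobian in $n$ designated coordinates. Note that $x\sim x'$ implies $\Phi(x)=\Phi(x')$.

**Step 2: honesty is a lexicographic optimum.** This step uses the lexicographic description of faces of set-valued integrals, as in [17].

Choose a basis $Q_1,\dots,Q_J$ among the measures $P_\theta^m$, and put $\alpha(x)=(\tau(x,Q_j))_j$. Let the entries of $\beta(x)$ be a basis chosen among the functions $L_\theta(x)$. For a reporting kernel $\sigma$ on $\mathcal Z^n$, define the matrix
$$\mathsf M(\sigma)=\iint\beta(x)\,\alpha(x')^\top\,\sigma(dx'\mid x)\,dx.$$
This matrix determines the expected payment under every $\theta$.

Let $\mathsf M_0$ be the matrix of honest reporting. Any kernel with matrix $\mathsf M_0$, used with $K=n$, is a best response. By faithfulness it satisfies $X'\sim X$ almost surely.

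The attainable matrices form a convex set $C_0$. If $\mathsf M_0$ is not in the relative interior of $C_{l-1}$, choose a linear functional $\Lambda_l$ that is nonconstant on $C_{l-1}$ and maximized there at $\mathsf M_0$. Let $C_l$ be its set of maximizers in $C_{l-1}$. The dimension drops at each step, so we reach a set $C_L$ with $\mathsf M_0$ in its relative interior.

View each $\Lambda_l$ as a matrix, and define
$$u_l(x)=\Lambda_l^\top\beta(x),\qquad w_l(x,x')=\langle u_l(x),\alpha(x)-\alpha(x')\rangle.$$
We claim that for almost every $x$, the vector $w(x,x')$ is lexicographically positive for all $x'\not\sim x$.

Suppose not. The violating pairs split into finitely many Borel sets: one where $w=0$, and one for each $l$ where $w_l$ is the first nonzero entry and is negative. One of these sets has a projection of positive measure onto the $x$ coordinate.

By the Jankov–von Neumann theorem [18, Theorem 18.1], a Borel relation has a Lebesgue measurable selection on its projection. After discarding a null set, we obtain a Borel selection $x\mapsto x'$ on a Borel set $B$ of positive measure. Extend it by the identity, and call the resulting kernel $\sigma$. Then for every $j$,
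$$\Lambda_j\big(\mathsf M_0-\mathsf M(\sigma)\big)=\int_Bw_j(x,x')\,dx.$$
There are two cases.

- If the first nonzero entry is $w_l<0$, then $\mathsf M(\sigma)\in C_{l-1}$ and $\Lambda_l(\mathsf M(\sigma))>\Lambda_l(\mathsf M_0)$. This contradicts the choice of $\Lambda_l$.
- If $w=0$, then $\mathsf M(\sigma)\in C_L$. Since $\mathsf M_0$ is in the relative interior, $\mathsf M_0=\mathsf M(t\sigma+(1-t)\sigma')$ for some kernel $\sigma'$ and some $t\in(0,1)$. This mixture violates $X'\sim X$ with positive probability, which contradicts faithfulness.

This proves the claim.

**Step 3: counting dimensions.** In the box of Step 1, fix all but the $n$ designated coordinates. By Fubini's theorem, we can do this so that the claim of Step 2 holds almost everywhere on the slice. Shrink the slice until $\Phi$ is injective on it. Distinct points of the slice are then inequivalent, so Lemma 10 gives $n\le J-1$. This proves (b).

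The last assertion of Theorem 4 follows from (a), (b), and the growth rate $H(m)=\Theta(m^e)$. ∎

## E ADAPTIVE SAMPLING

**Proposition 11.** *Suppose $\mathcal P$ contains distinct $P_1,P_2$ with a bounded log-likelihood ratio. For every $n$, there is an $(n,2)$-rule with zero rent under which honesty is a best response even when $K$ may be any randomized stopping time.*

*Proof.* For $a\in\{1,2\}$, let $b$ be the other index. Put $R_a=L_a/L_b$ and $\kappa_a=\mathrm{KL}(P_a\|P_b)$. On $\mathcal Z^n$, define the bounded scores
$$\tilde s_a=\frac{1+\log R_a}{\kappa_a}-\frac{R_b}{\kappa_b}.$$
For any positive posterior $u$ and any report $x'$, the inequality $\log t\le t-1$ gives
$$\sum_au_a\tilde s_a(x')=\sum_a\frac{u_a+u_a\log R_a(x')-u_bR_a(x')}{\kappa_a}\le\sum_a\frac{u_a\log(u_a/u_b)}{\kappa_a},$$
with equality when $u=\lambda(x')$.

A strategy with infinite expected sample size at an anchor has utility $-\infty$. For any other strategy, take $u$ to be the posterior at the stopping time. Wald's identity then gives
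$$\mathbb E\,\tilde s_I(X')\le\mathbb E\big[\log R_I(X)/\kappa_I\big]=\mathbb EK,$$
with equality for honesty. The centred scores $s_a=\tilde s_a-P_a^n\tilde s_a$ therefore satisfy (2) for all such stopping times. Lemma 8 and the truthfulness argument of Lemma 7 apply unchanged. ∎
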